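\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{One Short Proof for Two Procurement Auctions\\ in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two procurement auctions that Guo, Hao and Li designed for
suppliers who have public abilities and private costs, and who recruit one another
over a social network. Their main result is that both auctions, RAN-HM for
homogeneous goods and RAN-HT for heterogeneous goods, are individually rational,
incentive compatible and weakly budget balanced. We observe that the two auctions
are one greedy procedure with one payment rule, and we derive all six claims from a
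single comparison of the runs with and without a given supplier. The proof needs no
monotonicity lemma, no characterization of truthful mechanisms and no VCG theorem.
Ties are broken by a fixed order, and RAN-HT pays each winner her critical winning
cost, as its authors specify. Their pseudocode omits one case of this payment. We
restore that case and show that the result is false without it.
\end{abstract}

\section{Introduction}

A requester who wants to buy goods usually knows only a few of the people able to
supply them. She reaches the others only if her contacts pass the request on, and
they have no natural reason to recruit competitors. An auction on a social network
must therefore make it safe both to bid one's true cost and to invite all of one's
neighbours, and it must do so without putting the requester in deficit.

For the sale of one item, Li \textit{et al.}~\cite{idm} solved this problem with the
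IDM mechanism, and the truthful single-item mechanisms were characterized
in~\cite{lhz}. For several items, LDM~\cite{ldm} and MUDAN~\cite{mudan} keep
competition local. MetaMSN~\cite{meta} converts classical forward auctions into
networked ones, and Guo \textit{et al.}~\cite{mono} give monotonicity conditions
under which a win-or-lose allocation has truthful payments.

For procurement, Guo, Hao and Li~\cite{ghl} proposed RAN-HM and RAN-HT. Their main
result \cite[Theorems 1--3 and 5--7]{ghl} states that both are individually rational
(IR), incentive compatible (IC) and weakly budget balanced (WBB). The two mechanisms
are analysed separately. For RAN-HM, scarce and abundant supply are distinguished and
the truthfulness of VCG is invoked. For RAN-HT, the allocation is shown to be
monotone, three kinds of payment are shown to be critical, Myerson's
principle~\cite{myerson} is applied, and the same three cases are examined for IR.

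The closest earlier work is the MSensing auction of Yang \textit{et al.}~\cite{yang},
which is essentially RAN-HT without a network. Its truthfulness is also proved through
monotonicity and critical values. Deng \textit{et al.}~\cite[Theorem 4.3]{deng} later
treated a wide class of greedy procurement rules, again through Myerson's principle.
Both results concern sellers who either win or lose, so neither covers the multi-unit
suppliers of RAN-HM.

In this paper we prove the result of~\cite{ghl} for both mechanisms at once. We run
the auction without supplier $j$ and record one number per round, called an
\emph{offer} to $j$. In both mechanisms, \emph{a supplier who sells $n$ lots is paid
her $n$ best offers}. The real run first departs from this run when $j$ is first
chosen. Inspecting that round shows that a truthful bid sells the most profitable
number of lots, which gives IR and IC. It also shows that no offer exceeds the value
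of a lot she sells, which gives WBB. No outside theorem is used. We break ties by a
fixed order, and we correct an omission in the pseudocode of RAN-HT so that it pays
the critical winning cost prescribed in the text of~\cite{ghl}.

Several ingredients are borrowed. The sub-markets and the virtual supplier come
from~\cite{ghl}. The run without $j$ and the maximum over its rounds come
from~\cite{yang}. Charging payments to marginal values underlies the budget arguments
of~\cite{yang,ghl,deng}, and idle rounds appear in~\cite{deng}. Pricing several units
by the bids they displace goes back to Vickrey~\cite{vickrey}. Deducing truthfulness
from an optimal choice at bid-independent prices is the easy half of the taxation
principle; see Yokoo~\cite{yokoo}. Our contribution is the common form of the two
mechanisms and the single argument that this form allows.

Section 2 fixes the model. Section 3 recalls the mechanisms and explains the
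correction. Section 4 contains the whole proof, and Section 5 discusses it.

\section{Networked Reverse Auction Model}

A requester $p$ and a finite set $N$ of suppliers are the nodes of a directed graph.
Supplier $i$ has a public ability $a_i$, a private cost $c_i\ge0$ and a private set
$r_i$ of out-neighbours. We write $\tau$ for the requester's initial demand, $L$ for
the part not yet bought, and $R(L)$ for her reserve cost of meeting $L$ herself. There
are two settings.

\begin{itemize}
\item \textbf{Homogeneous goods.} Here $\tau$ and $a_i$ are positive integers and
$R(L)=L\bar v$ with $\bar v\ge0$. A \emph{lot} is one unit. Supplier $i$ has a stock of
$s_i=a_i$ lots, each costing her $c_i$.
\item \textbf{Heterogeneous goods.} Here $\tau$ is a finite set, $a_i\subseteq\tau$, and
$R(L)=\sum_{g\in L}\bar v(g)$ with $\bar v(g)\ge0$. Supplier $i$ has $s_i=1$ lot, the
bundle $a_i$, which costs her $c_i$.
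\end{itemize}

Each supplier reports a bid $b_i\ge0$ and a set $r_i'\subseteq r_i$ of invited
neighbours. She participates if she can be reached from $p$ along the edges leaving
$p$ and the reported edges. A mechanism buys $\pi_i$ lots from her and pays her $x_i$,
both being zero if she does not participate. Her utility is $u_i=x_i-\pi_ic_i$.

\begin{definition}
A mechanism is IR if the report $(c_i,r_i)$ gives $u_i\ge0$, and IC if this report
maximizes $u_i$, for every $i$ and all reports of the others. It is WBB if
$\sum_i x_i\le R(\tau)$ for all reports.
\end{definition}

As in~\cite{ghl}, a deviation by $i$ may remove other suppliers from the market, in
which case their reports are ignored.

\begin{definition}
The marginal valuation $mv_i(L)$ is the decrease in $R(L)$ when one lot is bought from
$i$. It equals $\bar v$ for homogeneous goods (when $L\ge1$) and $R(L\cap a_i)$ for
heterogeneous goods. The marginal utility is $\tilde v_i(L)=mv_i(L)-b_i$.
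\end{definition}

In both settings, $mv_i(L)$ does not increase as $L$ shrinks.

\section{The RAN-HM and RAN-HT Mechanisms}

\subsection{Allocation and Payment Rules}

The \emph{sub-market} $\mathcal G_d$ consists of the suppliers at distance $d$ from $p$
in the reported network. Both mechanisms visit $\mathcal G_1,\mathcal G_2,\dots$ in
order and carry the remaining demand $L$ forward. The requester meets whatever is left
at the end. Ties, which~\cite{ghl} leaves unspecified, are broken by a fixed order on
$N$. In each sub-market the rules are as follows.

\paragraph{RAN-HM \cite[Algorithm 4]{ghl}.}
Discard the bids above $\bar v$. If at most $L$ units remain available, buy them all at
$\bar v$ each. Otherwise add a virtual supplier with $L$ units at price $\bar v$, and buy
$L$ units at the least total reported cost $C$, preferring real suppliers in a tie.
Then pay $x_j=C_{-j}-(C-\pi_jb_j)$, where $C_{-j}$ is the least cost without $j$.

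\paragraph{RAN-HT \cite[Algorithm 5]{ghl}.}
While some unhired supplier has $\tilde v_i(L)\ge0$, hire the one with the largest
$\tilde v_i(L)$ and remove $a_i$ from $L$. To pay a winner $j$, repeat the sub-market
without her. Suppose this run hires $\ell_1,\dots,\ell_w$ at demands $L_1,\dots,L_w$ and
ends with demand $L_{w+1}$. Then
\begin{equation}\label{eq:ht}
x_j=\max\bigl\{\,mv_j(L_1)-\tilde v_{\ell_1}(L_1),\ \dots,\
mv_j(L_w)-\tilde v_{\ell_w}(L_w),\ \ mv_j(L_{w+1})\,\bigr\}.
\end{equation}

\subsection{Counterexample for the Printed Payment Rule}

The text of~\cite{ghl} prescribes the critical winning cost as the payment, and its IC
proof relies on this. Formula~\eqref{eq:ht} is that cost (see Section 5). The
pseudocode, however, includes the last term of~\eqref{eq:ht} only when the run without
$j$ hires none or all of her rivals. The term is needed in the remaining case too.

\begin{example}\label{ex:bug}
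There are three goods, each with reserve cost $2$. Suppliers $1,2,3$ are neighbours of
$p$. Each supplies a different good, and their costs are $0,1,5$. Under truthful bids,
suppliers $1$ and $2$ win. The run without supplier $2$ hires only supplier $1$, so the
pseudocode pays supplier $2$ the amount $2-2=0$. Her utility is $-1$, whereas bidding
$3$ would give her $0$. Thus IR and IC fail. If the payment loop is instead read as
also processing the rejected supplier $3$, each winner receives $2-(-3)=5$ and WBB
fails. Formula~\eqref{eq:ht} pays each winner $2$.
\end{example}

From now on, RAN-HT means the mechanism with payment~\eqref{eq:ht}.

\section{Networked Procurement Auction for Both Kinds of Goods}

\subsection{Market Division}

\begin{lemma}\label{lem:div}
A supplier's report has no effect on whether she participates, on the members of her
sub-market, or on the demand with which that sub-market is entered.
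\end{lemma}

\begin{proof}
The set $\mathcal G_1$ consists of the neighbours of $p$, and $\mathcal G_{d+1}$ consists
of the suppliers invited by $\mathcal G_d$ who have not appeared earlier. So the
sub-markets can be formed as they are visited, and a report is not read until its
author's sub-market has been entered.
\end{proof}

\subsection{Mechanism Characterization}

Alg.~\ref{alg} treats one sub-market in either setting. It uses a virtual supplier
$\phi$, who is always available, has $\tilde v_\phi=0$ and loses all ties. Choosing
$\phi$ changes nothing.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a sub-market $\mathcal G$, its bids, and the demand $L$ on entry}
\Output{$\pi_j$ and $x_j$ for all $j\in\mathcal G$}
$m\leftarrow L$ for homogeneous goods, and $m\leftarrow|\mathcal G|$ for heterogeneous
goods\;
Play $m$ rounds. In each, choose the supplier with the largest current marginal utility
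among $\phi$ and those with stock left. If she is not $\phi$, buy one of her lots and
update the demand\;
\For{$j\in\mathcal G$}{
Replay the $m$ rounds from the start without $j$. Let $L_k$ be the demand at the
beginning of round $k$ of this replay, and $\ell_k$ the supplier chosen in that round\;
Define the \emph{offers} $q_k\leftarrow mv_j(L_k)-\tilde v_{\ell_k}(L_k)$ for
$k=1,\dots,m$\;
Let $\pi_j$ be the number of lots bought from $j$, and $x_j$ the sum of her $\pi_j$
largest offers\;
}
\caption{Common Form of RAN-HM and RAN-HT}\label{alg}
\end{algorithm}

\begin{example}
Let $L=4$ and $\bar v=10$. Supplier $j$ has three units, and her rivals have two units at
price $3$ and one at price $6$. Her offers are $3,3,6,10$. Bidding $5$, she sells two
units and receives $10+6$. In Example~\ref{ex:bug}, the offers to supplier $2$ are
$0,2,2$. She sells one lot and receives $2$.
\end{example}

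\begin{lemma}\label{lem:same}
In every sub-market, RAN-HM and RAN-HT make the same purchases and payments as
Alg.~\ref{alg}.
\end{lemma}

\begin{proof}
For heterogeneous goods, the rounds are the hiring loop of RAN-HT followed by choices of
$\phi$. A replay has more rounds than real suppliers, so it chooses $\phi$ at least once.
Hence the offers are the terms of~\eqref{eq:ht}, with the last one possibly repeated.

For homogeneous goods, the rounds buy the cheapest units priced at most $\bar v$, up to
$m$ of them, as RAN-HM does. Likewise $q_1\le\dots\le q_m$ are the prices of the $m$
cheapest units available without $j$, counting virtual units at $\bar v$. In the first
branch of RAN-HM, the retained rivals of a winner $j$ have at most $m-\pi_j$ units, so her
last $\pi_j$ offers equal $\bar v$. In the second, $C_{-j}=q_1+\dots+q_m$ and
$C-\pi_jb_j=q_1+\dots+q_{m-\pi_j}$. Either way she is paid her last $\pi_j$ offers.
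\end{proof}

Fix a participant $j$ and sort her offers as $q_{(1)}\ge\dots\ge q_{(m)}$.

\begin{lemma}\label{lem:key}
For all reports:
\begin{itemize}
\item[(a)] $n=\pi_j$ maximizes $\sum_{h=1}^{n}(q_{(h)}-b_j)$ over $0\le n\le\min(s_j,m)$;
\item[(b)] each lot bought from $j$ lowers $R(L)$ by at least $q_{(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that $j$ \emph{beats} round $k$ of her replay if, at demand $L_k$, she would be chosen
ahead of $\ell_k$. Since $\tilde v_j(L_k)-\tilde v_{\ell_k}(L_k)=q_k-b_j$,
\begin{equation}\label{eq:beat}
q_k\ge b_j\ \text{ if she beats round }k,\qquad q_k\le b_j\ \text{ otherwise.}
\end{equation}
The real run copies the replay until the first round that she beats. If there is no such
round, then $\pi_j=0$, (a) follows from~\eqref{eq:beat}, and (b) is vacuous. So suppose she
beats $\beta\ge1$ rounds, the first being round $k$. The real run chooses her in round $k$,
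at demand $L_k$.

(a) By~\eqref{eq:beat}, the first $\beta$ terms $q_{(h)}-b_j$ are nonnegative and the rest
are nonpositive. It thus suffices to show that $\pi_j=\min(s_j,\beta)$. For heterogeneous
goods both sides are $1$. For homogeneous goods the ranking of the suppliers is the same in
every round, and the replay moves down this ranking. So she beats exactly the rounds
$k,\dots,m$, and the real run chooses her in these rounds for as long as her stock lasts.

(b) For $h<k$ we have $q_h\le b_j\le q_k$ by~\eqref{eq:beat}. For $h\ge k$ we have
$q_h\le mv_j(L_h)\le mv_j(L_k)$, because $\tilde v_{\ell_h}(L_h)\ge\tilde v_\phi=0$ and the
demand only shrinks. So every offer is at most $mv_j(L_k)$, which is the amount by which
each lot she sells lowers $R(L)$.
\end{proof}

\begin{theorem}\label{thm:main}
With ties broken by a fixed order, RAN-HM and RAN-HT (with payment~\eqref{eq:ht}) are
individually rational, incentive compatible and weakly budget balanced on every network.
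\end{theorem}

\begin{proof}
Fix the reports of everyone except $j$. By Lemma~\ref{lem:div}, either she never
participates and always has utility $0$, or she always participates and her replay, hence
her list of offers, is the same for all her reports. In the second case put
\[
U(n)=\sum_{h=1}^{n}(q_{(h)}-c_j),\qquad 0\le n\le\min(s_j,m).
\]
By Lemma~\ref{lem:same}, any report gives her utility $U(\pi_j)$. By
Lemma~\ref{lem:key}(a), any report with $b_j=c_j$ gives her $\max_nU(n)\ge U(0)=0$. This
proves IR and IC.

By Lemma~\ref{lem:key}(b), each supplier is paid at most the total decrease in $R(L)$
caused by her lots. Summing over the suppliers gives, for all reports,
\begin{equation}\label{eq:wbb}
\sum_jx_j\le R(\tau)-R(L_{\mathrm{final}})\le R(\tau).
\end{equation}
This proves WBB.
\end{proof}

\section{Conclusion and Discussion}

We have shown that RAN-HM and RAN-HT are one mechanism, in which each supplier is paid from
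a list of offers that she cannot influence. Lemma~\ref{lem:key} replaces the monotonicity
arguments, the two three-case analyses of the payment, and the appeals to Myerson and VCG.
A bid that moves RAN-HM from one branch to the other needs no separate treatment, since both
branches pay from the same list. Under truthful bids, IR and~\eqref{eq:wbb} also give
\[
\sum_j\pi_jc_j+R(L_{\mathrm{final}})\ \le\ \sum_jx_j+R(L_{\mathrm{final}})\ \le\ R(\tau),
\]
so neither the social cost nor the requester's total cost exceeds the cost of producing
everything herself. We end with the two conventions in Theorem~\ref{thm:main}.

\paragraph{The corrected payment is forced.}
By Lemma~\ref{lem:key}(a), a supplier in RAN-HT wins with every bid below $q_{(1)}$ and
loses with every bid above it. So~\eqref{eq:ht} is her critical winning cost. If losers are
paid nothing, IC requires all her winning bids to receive the same amount. This amount must
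be at least every winning bid and at most every losing bid, so it equals $q_{(1)}$. No other
payment to winners makes this allocation IC.

\paragraph{Ties.}
For RAN-HM the tie rule is immaterial. In the second branch, any least-cost allocation gives
$j$ a quantity $n$ that minimizes $nb_j+q_1+\dots+q_{m-n}$, and pays her the last $n$ offers.
This minimization is Lemma~\ref{lem:key}(a), and (b) holds because no offer exceeds $\bar v$.
For RAN-HT some convention is necessary. Take goods $e,f,g$ with reserve cost $2$ each, let
$a_j=\{e\}$, and let two rivals bid $3$ for $\{e,f\}$ and $\{f,g\}$ respectively. The best
offer to $j$ is $1$ or $2$, according to which rival wins their tie. A tie rule that depended
on $b_j$ could therefore reward her for lying.

\medskip
The proof also displays a limitation of both mechanisms. Invitations never change the
inviter's utility, so inviting is only weakly optimal. The problem of giving suppliers a
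strong incentive to invite, raised in~\cite{ghl}, is not addressed here.

\end{document}
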